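# What a Scarce Graph Is Worth in Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study two-cluster binary matrix completion with a social graph of quality $I_s=O(1/n)$. Such a graph does not change the optimal sample complexity, and the switching algorithm of Suh, Jeon and Suh sets it aside when forming initial clusters. We ask whether it can save computation instead. We determine its exact value for statistical query (SQ) algorithms when the clusters disagree on few items and neutral items are present. The answer is a sharp threshold, given explicitly by the belief propagation fixed point of the graph. Above it, a polynomial-time algorithm recovers the clusters exactly. Below it, no efficient SQ algorithm is more accurate than the graph alone, even with $o(n)$ bits of advice. In particular, such algorithms need an unbounded multiple of the optimal number of ratings when $I_s\le 1/n$, while ours attains the optimum once $I_s\ge 12/n$.**

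## I. Introduction

A social graph can reduce the number of ratings that a recommender system needs. For $n$ users in two clusters, Ahn et al. [1] expressed the reduction through $I_s=(\sqrt\alpha-\sqrt\beta)^2$, where $\alpha$ and $\beta$ are the edge probabilities within and across clusters. To first order, the reduction vanishes when $I_s=o(\log n/n)$.

Suh, Jeon and Suh [2] attained the limit of [1] efficiently for every $I_s$. Their algorithm forms its initial clusters from one source only, and in the scarce regime $I_s=O(1/n)$ that source is the ratings. They suggest that the same switch extends to other models, including the discrete-valued ratings of [3].

A scarce graph thus appears to be worthless. However, the analysis in [2] treats the fraction of *contested* items, those on which the clusters disagree, as a constant. Suppose that contested items are rare. Suppose also that some items are *neutral*, so that every user likes them with probability $1/2$, as [3] permits. Both kinds receive evenly split votes. Finding the contested items then requires the clusters, and finding the clusters requires the contested items. We ask how good a graph must be to break this circle efficiently.

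**Contributions:** We answer this question, including the leading constant, for every assortative two-cluster block model of bounded average degree. The graph leaves the statistical threshold unchanged but determines the threshold for efficient SQ algorithms. Both thresholds come from one formula: the first evaluates it at the true labels, and the second at the beliefs obtainable from the graph.

**Related works:** Sharp limits and efficient algorithms are known for several extensions of [1], see [3]–[5]. In the contextual block model [6], a sparse graph and dense features jointly set the threshold for nontrivial recovery. Feature screening and computational barriers in sparse clustering without side information are studied in [7]–[9].

The closest work is by Azar and Nadler [10]. In a sparse Gaussian mixture, they screen features using labelled samples and then apply PCA. Their algorithm and their low-degree lower bound leave a region unresolved. We share the idea of screening with side information. Our bounds match, and they allow the dependent posterior that a graph induces. The form of our threshold is related to the detection boundary for sparse mixtures [11].

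Our converse uses a lazily updated oracle, an idea from [12], [13], together with transcript counting as in [14]. Our graph step adapts [15] and relies on the uniqueness theorem of Yu and Polyanskiy [16].

**Notation:** Logarithms are natural, $D$ is relative entropy, and $d$ is its binary version. "W.h.p." means with probability $1-o(1)$.

## II. Problem Formulation

**Setting:** The users have independent uniform labels $\sigma\in\{\pm1\}^n$. The graph $G$ joins two users with probability $\alpha=a/n$ if their labels agree and $\beta=b/n$ otherwise, for constants $a\ge b>0$.

The rating matrix $M$ has $m$ columns, drawn independently given $\sigma$. A column is $\pm\sigma$ (contested), $\pm\mathbf 1$ (unanimous) or $0$ (neutral), with a fair sign. It is contested with probability $\delta'\ge\delta$, and the other two probabilities are arbitrary.

Fix a noise level $\theta\in(0,\frac12)$ and put $\mu=1-2\theta$. A column $z$ of $M$ is observed as $y\sim Q_z$, which has independent entries with
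$$\mathbb P(y_i=0)=1-p,\qquad \mathbb P(y_i=\pm1)=p(1\pm\mu z_i)/2 .$$
Given $\sigma$, the columns of the observed matrix $Y$ are therefore i.i.d. and independent of $G$. We call their law $P_\sigma$.

We take $m=n^\gamma$ and $\delta m=n^\kappa$ for constants $1<\kappa<(1+\gamma)/2$, so that
$$n\ll\delta m\ll\sqrt{nm}.$$
The parameters $a,b,\theta,\delta,p$ are known.

**Problem of interest:** *Exact clustering* means recovering $\pm\sigma$ w.h.p. *Exact completion* means recovering, in addition, every non-neutral column of $M$. Both are required for all admissible item probabilities.

**Computational model:** An SQ algorithm sees $G$ and may compute without limit. It accesses the ratings through the oracle $\mathrm{VSTAT}(m)$ of [17], which models averaging over $m$ items. A query is a function $\phi$ from columns to $[0,1]$. If $u=\mathbb E_{P_\sigma}\phi$, the oracle may return any number in $[0,1]$ within
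$$\max\{1/m,\sqrt{u(1-u)/m}\}$$
of $u$. Queries may depend on $G$ and on earlier answers.

## III. Main Results

Let $I_r=(\sqrt{1-\theta}-\sqrt\theta)^2$. In our regime, the formula of [1] for the optimal sample probability reduces to
$$p^*=\frac{2\log m}{nI_r}.$$

To describe the graph, take a Galton–Watson tree with $\mathrm{Poisson}(\frac{a+b}2)$ offspring. Give the root a fair sign $\tau$, and let each child copy its parent's sign with probability $\frac a{a+b}$. Let $X_R$ be the conditional mean of $\tau$ given the tree and the signs at depth $R$. By backward martingale convergence, $X_R$ has a limit $X$, which we call the *graph belief*. It is known [18], [19] that $X\equiv0$ exactly when
$$\mathsf{snr}:=\frac{(a-b)^2}{2(a+b)}\le1 .$$
We always have $\mathbb E|X|<1$, because the root may be isolated.

For a symmetric random variable $W\in[-1,1]$, define $\psi_W(\lambda)=\mathbb E(1+\mu W)^\lambda-1$ and
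$$\boxed{\;p_c(W)=\sup_{1<\lambda\le2}\ \frac{\log\big(n/(m\delta^\lambda)\big)}{n\,\psi_W(\lambda)}\;}$$
with $p_c(0)=\infty$. Fix $\epsilon\in(0,1)$.

**Theorem 1 (Statistical limits):** If $p\ge(1+\epsilon)p_c(\tau)$, exact clustering is possible without $G$. If $p\le(1-\epsilon)p_c(\tau)$, it is impossible even with $G$. The same statements hold for exact completion with $p^*$ in place of $p_c(\tau)$.

**Theorem 2 (Efficient algorithm):** Let $\mathsf{snr}>1$ and $p\ge(1+\epsilon)p_c(X)$. Then Algorithm 1 achieves exact clustering in polynomial time, either from $(Y,G)$ or from $G$ and $2n$ statistical queries. If also $p\ge(1+\epsilon)p^*$, it achieves exact completion from $(Y,G)$.

**Theorem 3 (Matching SQ converse):** Suppose that either $\mathsf{snr}>1$ and $p\le(1-\epsilon)p_c(X)$, or $\mathsf{snr}\le1$ and $p=O(\log n/n)$. Let each item be contested with probability $\delta$ and neutral otherwise. Then there are a constant $\xi>0$ and a valid oracle with the following property. For every fixed $\eta>0$, the output $\hat\sigma\in\{\pm1\}^n$ of any SQ algorithm making at most $\exp(n^\xi)$ queries satisfies
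$$\tfrac1n|\langle\hat\sigma,\sigma\rangle|\le\mathbb E|X|+\eta\quad\text{w.h.p.}$$
This remains true if the algorithm receives $o(n)$ bits of advice depending arbitrarily on $(G,\sigma)$.

The graph alone achieves overlap $\mathbb E|X|$ (see Lemma 1). So the ratings add nothing to the accuracy of these algorithms below $p_c(X)$, and they remove every error above it.

**Corollary 1 (Value of a scarce graph):** Let $q=\mathbb EX^2$ and $L=\log\frac n{m\delta^2}$.

1. If $I_s\le1/n$, then $p_c(X)=\infty$.
2. If $\mathsf{snr}>1$, then $\frac{L}{n\mu^2q}\le p_c(X)\le\frac{2L}{n\mu^2q}$. The ratio $p_c(X)/p^*$ diverges as $(a,b)$ approaches a point with $\mathsf{snr}=1$.
3. If $I_s\ge12/n$, then $p_c(X)\le p^*$ for all $\theta,\gamma,\kappa$.

*Remark 1 (Switching is not enough):* Take $I_s=12/n$ and $p=(1+\epsilon)p^*$. The graph alone misclassifies a constant fraction of users, by Theorem 3 with no queries. The ratings alone give efficient SQ algorithms vanishing overlap, by Theorem 3 with $a=b$. Thus, within this model, neither source supplies the almost exact initial clusters that the switch of [2] needs. Used together, they give exact completion at the optimal sample complexity.

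## IV. Proof of Theorem 2

### A. Algorithm Description

Call $x\in[-1,1]^n$ *$W$-calibrated* if, for a suitable sign $s$, the empirical law of $(s\sigma_i,x_i)$ converges in probability to that of a pair $(\tau,W)$ with $\mathbb E[\tau\mid W]=W$. Since $P_\sigma=P_{-\sigma}$, we take $s=1$ when analysing the ratings.

For constants $\lambda$ and $\eta$ chosen in Lemma 2, define
$$\ell_x(y)=\sum_j\log(1+\mu x_jy_j),\qquad A(x)=\{y:\ell_x(y)\ge np(\psi_W'(\lambda)-\eta)\}.$$
The columns in $A(x)$ are those that look contested according to $x$. The algorithm takes $W=X$.

> **Algorithm 1**
>
> **Step 1 (Soft clustering).** Compute an $X$-calibrated vector $x$ from $G$.
>
> **Step 2 (Screening and comparison).** Thin the ratings to rate $(1+\epsilon)p_c(X)$. For each user $i\ge2$:
> - Let $x^{(i)}$ be $x$ with coordinates $1$ and $i$ set to zero.
> - Among the columns in $A(x^{(i)})$, let $N_i$ count those with $y_i=1$, and let $N_i'$ count those with $y_1=1$.
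> - Put $i$ in the cluster of user $1$ if and only if $|N_i-N_i'|\le(\log n)^3\sqrt{1+N_i+N_i'}$.
>
> **Step 3 (Recovery of rating vectors).** Using all ratings, take a majority vote for each item in each cluster.

### B. Analysis of Step 1

We use three known facts.

**(F1)** For fixed $R$, the labelled radius-$R$ neighbourhoods of $O(\log n)$ given users are within total variation $o(1)$ of independent copies of the tree. This is the standard exploration coupling; see [19].

**(F2)** If $\mathsf{snr}>1$, a polynomial-time algorithm finds labels whose overlap with $\sigma$ is w.h.p. at least a constant $\rho_0>0$ in absolute value [20], [21].

**(F3)** Define $X_{R,\rho}$ like $X_R$, but with the depth-$R$ signs flipped independently with probability $(1-\rho)/2$. For every $\rho\in(0,1]$, $X_{R,\rho}$ converges in law to $X$ as $R\to\infty$ [16].

Let $x_i^R$ be the value of $X_R$ computed on the neighbourhood of user $i$ from the true labels at distance $R$. Set it to $0$ if that neighbourhood is not a tree. By (F1) and Chebyshev's inequality, $x^R$ is $X_R$-calibrated.

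**Lemma 1:** If $\mathsf{snr}>1$, an $X$-calibrated vector can be computed from $G$ in polynomial time.

*Proof:* We follow the method of [15], keeping its soft output. Fix $R$ and let $r=\lceil\log n\rceil$. For each user $i$, perform the following run.

Explore $G$ to depth $R-1$ from the roots $\{1,\dots,r\}\cup\{i\}$. Delete the explored users and further random users, $\lceil\log^2n\rceil$ in all. The exploration examines only pairs with a deleted endpoint, and it biases each remaining label by $O(\log^2n/n)$. Up to total variation $o(1)$, the remaining graph is therefore a block model independent of the explored forest.

Apply (F2) to it. Turn the output into a bisection $\tilde\sigma$ by moving random users from the larger side. Its overlap $\rho$ with $\sigma$ satisfies $|\rho|\ge\rho_0/3$ w.h.p.

Now expose the edges leaving depth $R-1$. Given the labels, they are independent of $\tilde\sigma$. Each sign pair $(s,t)$ occurs as $(\sigma_j,\tilde\sigma_j)$ with frequency $(1+\rho st)/4+O(n^{-1/3})$. So, up to total variation $o(1)$, we observe independent trees whose depth-$R$ signs are flipped with probability $(1-\rho)/2$.

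For a vertex at depth $R-1$, the sum of $\tilde\sigma_j\tilde\sigma_{j'}$ over ordered pairs of distinct children has mean $\rho^2(a-b)^2/4$. Averaging over these vertices estimates $|\rho|$ consistently. Belief propagation with this estimate gives a value $h^i_j$ at each root $j$.

The variable $X_{R,\rho}$ is a conditional expectation of $X_R$. It is continuous in $\rho$ on each finite tree, and its second moment increases with $\rho$. Writing $s_i$ for the sign of $\rho$ in run $i$, we obtain
$$\mathbb E(h_j^i-s_ix_j^R)^2\le e_R+o(1),\qquad e_R:=\mathbb EX_R^2-\mathbb EX^2_{R,\rho_0/3}.$$
By (F3), $e_R\to0$.

Set $x_i=h^i_i\cdot\mathrm{sign}\big(\frac1r\sum_{j\le r}h_j^ih_j^1\big)$. The average inside the sign is within $2\sqrt{e_R}+o(1)$ of $s_is_1\mathbb EX_R^2$ in $L^1$, and $\mathbb EX_R^2\ge q>0$. Hence $\mathbb E|x_i-s_1x_i^R|=O(\sqrt{e_R})+o(1)$. Letting $R$ grow sufficiently slowly proves the lemma. ∎

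### C. Analysis of Steps 2 and 3

**Lemma 2:** Let $W\not\equiv0$, $\psi=\psi_W$ and $p=(1+\epsilon)p_c(W)$. There are $\lambda\in[1,2]$ and $\xi>0$ such that the following holds for every sufficiently small $\eta>0$. For a $W$-calibrated $x$, put
$$B=Q_\sigma(A(x)),\qquad B_0=\max_{z\in\{0,\pm\mathbf 1,-\sigma\}}Q_z(A(x)).$$
Then w.h.p.
$$B_0=o(B),\qquad m\delta B\ge n^{1+\xi},\qquad m\delta^2B^2\ge n^{1+\xi}B_0. \tag{1}$$
These bounds hold simultaneously for all vectors obtained by zeroing two coordinates of $x$.

*Proof:* Let $g(\lambda)=\log(m\delta^\lambda/n)+np\,\psi(\lambda)$. This is $\log n$ times a fixed convex function. It is positive on $[1,2]$ by the choice of $p$ and because $\kappa>1$. Let $\lambda$ minimise $g$ on $[1,2]$. Then
$$(\lambda-1)g'(\lambda)\le0\le(2-\lambda)g'(\lambda). \tag{2}$$

For fixed $u\ge0$, independence of the entries gives
$$\frac{\log\mathbb E_{Q_z}e^{u\ell_x}}{np}=\frac1n\sum_j\sum_{t=\pm1}\frac{1+t\mu z_j}2(1+t\mu x_j)^u-1+o(1). \tag{3}$$
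By calibration and the symmetry of $W$, the right side tends to

- $\psi(u)$ for $z\in\{0,\pm\mathbf 1\}$;
- $\psi(u+1)$ for $z=\sigma$;
- $2\psi(u)-\psi(u+1)$ for $z=-\sigma$.

Since $\psi$ increases on $[1,\infty)$, Chernoff's bound with $u=\lambda$ yields
$$\log B_0\le np\,[\psi(\lambda)-\lambda\psi'(\lambda)+2\eta+o(1)]. \tag{4}$$

Next tilt $Q_\sigma$ by $e^{(\lambda-1)\ell_x}$. The result is a product law under which $\ell_x$ has mean $np(\psi'(\lambda)+o(1))$ and variance $O(np)$. Applying Chebyshev's inequality and undoing the tilt gives
$$\log B\ge np\,[\psi(\lambda)-(\lambda-1)\psi'(\lambda)-o(1)]. \tag{5}$$

As $\psi'(\lambda)>0$, we get $B_0=o(B)$ for small $\eta$. Moreover, (4) and (5) give
$$\log\frac{m\delta B}n\ge g(\lambda)-(\lambda-1)g'(\lambda)-o(\log n),$$
$$\log\frac{m\delta^2B^2}{nB_0}\ge g(\lambda)+(2-\lambda)g'(\lambda)-2\eta np-o(\log n).$$
Now (1) follows from (2). Zeroing two coordinates affects only the error terms, uniformly. ∎

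*Proof of Theorem 2:* Condition on $\sigma$ and $x$, and let $E_i,E_i'$ be the means of $N_i,N_i'$. The event $A=A(x^{(i)})$ does not involve $y_1$ or $y_i$. Neutral and unanimous items therefore contribute equally to the two means, and
$$E_i-E_i'=\tfrac14m\delta'p\mu(\sigma_i-\sigma_1)\big(Q_\sigma(A)-Q_{-\sigma}(A)\big).$$
Also $E_i,E_i'\le mp(B_0+\delta'B)$. If $\sigma_i=\sigma_1$, the means coincide. Otherwise (1) gives
$$|E_i-E_i'|\ge n^{\xi/2}\max\{1,\sqrt{E_i},\sqrt{E_i'}\}.$$

By Bernstein's inequality and a union bound, w.h.p. every count is within $\log n\cdot\max\{1,\sqrt E\}$ of its mean $E$. Oracle answers multiplied by $m$ obey the same bound, and thinning can be absorbed into the queries. With errors of this size, the test in Step 2 is correct in both cases.

Finally, consider the true clusters, each of size $(\frac12+o(1))n$. By Chernoff's bound, a vote on a non-neutral item is wrong or tied with probability at most $(1-pI_r)^{(1/2-o(1))n}$. This is $o(1/m)$ when $p\ge(1+\epsilon)p^*$. ∎

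## V. Proof of Theorem 3

The proof has three parts. First, a little extra information cannot improve the graph beliefs (Lemma 3). Second, anyone holding so little information can barely distinguish a column from noise (Lemma 4). Third, this forces a suitable oracle to reveal only $o(n)$ bits in total.

Let $\pi_G$ denote the posterior law of $\sigma$ given $G$.

### A. Stability of the Graph Beliefs

**Lemma 3:** Let $F$ be convex and Lipschitz on $[-1,1]$, and let $\eta>0$. There are $\zeta>0$ and sets $T_G\subseteq\{\pm1\}^n$, with $\sigma\in T_G$ w.h.p., such that every law $\nu$ on $T_G$ with $D(\nu\|\pi_G)\le\zeta n$ satisfies
$$\frac1n\sum_iF(\mathbb E_\nu\sigma_i)\le\mathbb EF(X)+\eta .$$

*Proof:* Fix $R$ with $\mathbb EF(X_R)\le\mathbb EF(X)+\eta/4$. The posterior has the form
$$\pi_G(\sigma)\propto\exp\Big(J\sum_{\{j,k\}\in G}\sigma_j\sigma_k-J'\big(\textstyle\sum_j\sigma_j\big)^2\Big),$$
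where $J\to\frac12\log\frac ab$ and $J'=O(1/n)$. W.h.p., changing the labels within distance $R$ of a given user changes the second term by $o(1)$. Together with (F1), this gives
$$\mathbb E\Big|\mathbb E\big[\sigma_i\mid G,(\sigma_j)_{\mathrm{dist}(i,j)\ge R}\big]-x_i^R\Big|\to0. \tag{6}$$

Call a user *light* if its ball of radius $2R$ contains at most $K$ users. Greedily colour the light users with $K$ colours, so that users of the same colour are more than $2R$ apart. For a light user $i$, let $V_i$ consist of

- all users at distance exactly $R$ from some user of $i$'s colour, and
- all users $j<i$ of that colour.

Put $z_i=\mathbb E[\sigma_i\mid G,\sigma_{V_i}]$. For the other users put $z_i=\sigma_i$.

The set $V_i$ contains every user at distance $R$ from $i$ and no closer user. By (6) and the tower property, $z_i-x_i^R\to0$ in $L^1$ on light users. By (F1), taking $K$ large makes the fraction of other users as small as we wish. So for a suitable constant $K$, w.h.p.
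$$\frac1n\sum_iF(z_i)\le\mathbb EF(X)+\eta/2 .$$
Let $T_G$ be the set of $\sigma$ for which this holds.

Within one colour, the chain rule for relative entropy and Pinsker's inequality give
$$\sum_i\mathbb E_\nu\big(\mathbb E_\nu[\sigma_i\mid\sigma_{V_i}]-z_i\big)^2\le2D(\nu\|\pi_G).$$
Summing over colours and using Jensen's inequality, we get $\sum_i(\mathbb E_\nu\sigma_i-\mathbb E_\nu z_i)^2\le2K\zeta n$. By convexity of $F$,
$$\frac1n\sum_iF(\mathbb E_\nu\sigma_i)\le\mathbb E_\nu\frac1n\sum_iF(z_i)+\mathrm{Lip}(F)\sqrt{2K\zeta}.$$
Choosing $\zeta$ small completes the proof. ∎

### B. The Information in One Column

Here $P_\sigma=(1-\delta)Q_0+\frac\delta2(Q_\sigma+Q_{-\sigma})$. Write $P_\nu=\mathbb E_\nu P_\sigma$ and $\psi=\psi_X$. Under the hypothesis of Theorem 3, there are constants $\lambda\in(1,2]$ and $\eta_0,\xi>0$ with
$$m\delta^\lambda e^{np(\psi(\lambda)+2\eta_0)}\le n^{1-3\xi}. \tag{7}$$

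Apply Lemma 3 with tolerance $\eta_0$ to
$$F(t)=\tfrac12[(1+\mu t)^\lambda+(1-\mu t)^\lambda]-1\ge0,$$
for which $\mathbb EF(X)=\psi(\lambda)$. Apply it also to $|t|$ with tolerance $\eta$. Let $T_G$ be the intersection of the two sets, and $\zeta$ the smaller of the two constants.

**Lemma 4:** Uniformly over laws $\nu$ on $T_G$ with $\nu\le e^{\zeta n/2}\pi_G$,
$$m\,D(P_\nu\|Q_0)=O(n^{1-3\xi}).$$

*Proof:* Let $f(y)=\mathbb E_\nu\prod_i(1+\mu\sigma_iy_i)$. Then $dP_\nu/dQ_0=1+u$, where $u=\delta\big(\frac{f(y)+f(-y)}2-1\big)$. For $u>-1$,
$$(1+u)\log(1+u)-u\le|u|^\lambda/(\lambda-1).$$
Indeed, the left side is at most $u^2$ for $u\le 0$ and at most $u\log(1+u)$ for $u\ge0$. It follows that
$$D(P_\nu\|Q_0)\le\frac{\delta^\lambda}{\lambda-1}\big(1+\mathbb E_{Q_0}f^\lambda\big). \tag{8}$$

Generate $y\sim Q_0$ by drawing $N\sim\mathrm{Bin}(n,p)$, then positions $i_1,\dots,i_N$ without replacement, each with a fair sign. Let $\nu_t$ be $\nu$ reweighted by $\prod_{s\le t}(1+\mu\sigma_{i_s}y_{i_s})$. Then
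$$f(y)=\prod_{t\le N}\big(1+\mu y_{i_t}\mathbb E_{\nu_{t-1}}\sigma_{i_t}\big).$$

Suppose $N\le\sqrt n$. Then $\nu_t\le(\frac{1+\mu}{1-\mu})^t\nu\le e^{\zeta n}\pi_G$, so Lemma 3 applies to every $\nu_t$. Given the past, the $\lambda$th power of the $t$th factor has mean at most
$$1+\frac1{n-\sqrt n}\sum_iF(\mathbb E_{\nu_{t-1}}\sigma_i)\le1+\psi(\lambda)+2\eta_0 .$$
If $N>\sqrt n$, we use $f^\lambda\le4^N\le2^{-\sqrt n}8^N$. Averaging over $N$ gives
$$\mathbb E_{Q_0}f^\lambda\le e^{np(\psi(\lambda)+2\eta_0)}+2^{-\sqrt n}e^{7np}.$$
The last term is $o(1)$, so (7) and (8) prove the lemma. ∎

### C. An Oracle That Reveals Little

The oracle maintains a law $H$ on columns, initially $Q_0$. On a query $\phi$, let $u=\mathbb E_{P_\sigma}\phi$ and $h=\mathbb E_H\phi$. If $h$ is a valid answer, the oracle returns it.

Otherwise we call the query a *surprise*. The oracle returns the point $\tilde u$ of $\{j/m^2:0<j<m^2\}$ nearest to $u$, which is valid, and replaces $H$ by
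$$H'=H\cdot\Big(\frac{\tilde u}h\,\phi+\frac{1-\tilde u}{1-h}\,(1-\phi)\Big).$$
Here $0<h<1$, since $H$ has full support and constant queries are never surprises. The new $H'$ is again a probability law with full support.

*Each surprise makes progress.* Put $\Delta=|u-h|$. At a surprise, both $u(1-u)$ and $\Delta$ are at most $m\Delta^2$. Hence
$$d(u\|h)=\int_u^h\frac{w-u}{w(1-w)}\,dw\ge\frac{\Delta^2}{2(u(1-u)+\Delta)}\ge\frac1{4m}.$$
Also $d(u\|\tilde u)\le\frac{(u-\tilde u)^2}{\tilde u(1-\tilde u)}\le\frac2{m^2}$. By concavity of the logarithm,
$$\mathbb E_{P_\sigma}\log\frac{H'}H\ge d(u\|h)-d(u\|\tilde u)\ge\frac1{5m}. \tag{9}$$

*There are few possible records.* Fix $G$ and the algorithm's random coins, and let $t_0=\lceil n^{1-2\xi}\rceil$. The *record* of $\sigma$ consists of

- the advice;
- the positions and answers of the first $t_0$ surprises, or of all surprises if there are fewer;
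- the integer $\langle\hat\sigma,\sigma\rangle$.

The number of records is at most $2^{o(n)}(1+m^2e^{n^\xi})^{t_0}(2n+1)=e^{o(n)}$.

Partition $T_G$ into cells according to the record. Call a cell *heavy* if its $\pi_G$-mass is at least $e^{-\zeta n/2}$. The other cells have total mass $o(1)$, so $\sigma$ lies in a heavy cell w.h.p. Fix a heavy cell, and let $\nu$ be $\pi_G$ conditioned on it.

*A heavy cell has fewer than $t_0$ surprises.* Suppose otherwise. The record determines the whole interaction up to surprise $t_0$, so the law $H$ at that time is the same throughout the cell. Summing (9) and averaging over $\nu$ gives
$$\frac{t_0}{5m}\le\mathbb E_{P_\nu}\log\frac H{Q_0}\le D(P_\nu\|Q_0).$$
This contradicts Lemma 4.

The record therefore determines the entire interaction. Both $\hat\sigma$ and $\langle\hat\sigma,\sigma\rangle$ are constant on the cell, and Lemma 3 gives
$$|\langle\hat\sigma,\sigma\rangle|=|\langle\hat\sigma,\mathbb E_\nu\sigma\rangle|\le\sum_i|\mathbb E_\nu\sigma_i|\le n(\mathbb E|X|+\eta).\qquad∎$$

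*Remark 2 (Technical novelty):* Just below the threshold, queries can already detect that contested items exist. So the oracle cannot answer as if all columns were neutral. Instead it concedes surprises, and Lemma 4 bounds their number. This requires only the qualitative stability of Lemma 3, with no rate of correlation decay for $\pi_G$.

## VI. Proofs of Corollary 1 and Theorem 1

*Proof of Corollary 1:* Direct computation gives $nI_s/2\le\mathsf{snr}\le nI_s$. This proves part 1.

For part 2, the lower bound is the value at $\lambda=2$. The even binomial coefficients of $\lambda\in[1,2]$ are nonnegative, so $\psi_X(\lambda)\ge\binom\lambda2\mu^2q$. The numerator in $p_c$ is at most $(\lambda-1)L$, which gives the upper bound. Finally, $q=\inf_R\mathbb EX_R^2$ is upper semicontinuous in $(a,b)$ and vanishes when $\mathsf{snr}=1$.

For part 3, let $S_R$ be the sum of the signs at depth $R$, divided by $(\frac{a-b}2)^R$. Conditioning on successive generations gives $\mathbb E[X_RS_R]=\mathbb E[\tau S_R]=1$ and $\mathbb ES_R^2=\sum_{j=0}^R\mathsf{snr}^{-j}$. By Cauchy–Schwarz, $q\ge1-1/\mathsf{snr}\ge5/6$. With $v=\mu^2$, Jensen's inequality then yields
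$$\psi_X'(1)=\sum_{j\ge1}\frac{v^j\,\mathbb EX^{2j}}{2j(2j-1)}\ge0.416v+0.057v^2+0.019v^3+0.008v^4.$$
On $[0,1]$ the right side is at least $\frac{v+v^2}4\ge\frac{1-\sqrt{1-v}}2=\frac{I_r}2$. By convexity, $\psi_X(\lambda)\ge(\lambda-1)I_r/2$. The numerator in $p_c$ is at most $(\lambda-1)\log m$, so $p_c(X)\le p^*$. The same calculation gives $p_c(\tau)\le p^*$. ∎

*Proof of Theorem 1, achievability:* Thin to $p=(1+\epsilon)p_c(\tau)$ and use Lemma 2 with $W=\tau$. Among all $x\in\{\pm1\}^n$ with $\lfloor n/2\rfloor$ positive entries, choose one for which $A(x)$ contains the most of the first $m/2$ columns.

Some candidate $x^*$ differs from $\sigma$ in $o(n)$ places and is thus $\tau$-calibrated. Let $B,B_0$ be its values in Lemma 2. Call $x$ *bad* if $|\langle x,\sigma\rangle|\le(1-\eta')n$. For bad $x$, Chernoff's bound and (3) with $u=\lambda-1+h$, for small $h>0$, give
$$\frac{\log Q_{\pm\sigma}(A(x))}{np}\le\psi_\tau(\lambda)-(\lambda-1)\psi_\tau'(\lambda)+O(h^2)+2\eta-\Omega(\eta'h)+o(1).$$
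Take $h$ small and then $\eta$ small. By (5), $Q_{\pm\sigma}(A(x))=o(B)$.

By permutation symmetry, non-contested items contribute the same expected count to every candidate. So the expected count of $x^*$ exceeds that of every bad $x$ by $\Omega(m\delta'B)$. By Bernstein's inequality and a union bound over $2^n$ candidates, w.h.p. all these counts deviate from their means by
$$O\Big(n+\sqrt{nm(B_0+\delta'B)}\Big).$$
By (1), this is $o(m\delta'B)$, so the maximiser is not bad.

Letting $\eta'\to0$ slowly makes the maximiser $\tau$-calibrated. Step 2 with $W=\tau$, run on the remaining columns, gives exact clustering. Since $p_c(\tau)\le p^*$, Step 3 gives exact completion when $p\ge(1+\epsilon)p^*$.

*Converse for clustering:* Take the item probabilities of Theorem 3. For a point mass $\nu$, we have $\mathbb E_{Q_0}f^\lambda\le e^{np\psi_\tau(\lambda)}$. If $p\le(1-\epsilon)p_c(\tau)$, then (8) with a suitable $\lambda$ gives
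$$I(\sigma;Y\mid G)\le m\max_\sigma D(P_\sigma\|Q_0)=o(n).$$
On the other hand, apply Lemma 3 with $F(t)=|t|$ and $\eta<1-\mathbb E|X|$. No point mass satisfies its conclusion, so $\pi_G(\sigma)<e^{-\zeta n}$ on $T_G$. The conditional entropy of $\sigma$ given $G$ is thus $\Omega(n)$, and Fano's inequality rules out exact clustering.

*Converse for completion:* We argue as in [1]. By thinning, assume $p=(1-\epsilon)p^*$. Make items contested or unanimous with probability $1/2$ each, and reveal $\sigma$. The two clusters' true ratings are then independent fair signs. By Stirling's formula, each vote is tied with probability $e^{-(1+o(1))npI_r/2}=m^{-1+\epsilon+o(1)}$. The number of ties diverges, and each tied rating is a fair sign given the data. ∎

## VII. Discussion

A graph with $I_s=\Theta(1/n)$ saves no ratings, to first order, for an estimator with unlimited computation. For efficient SQ algorithms it determines how many ratings are needed, through the law of its beliefs. To obtain this saving, the graph must be used to select items before the ratings are used to classify users.

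Theorem 3 concerns the SQ model and is not a lower bound for all polynomial-time algorithms. Deriving the same threshold from a standard hardness assumption remains open. Our proofs use the graph only through Lemmas 1 and 3, so the formula $p_c$ applies to any side information for which those lemmas hold. Graphs of growing degree with $I_s=\Theta(1/n)$ are a natural next case.
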